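# Minimax estimation of counterfactual curves by pooling unrelated outcome regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual curve records the mean outcome at each follow-up time under a longitudinal treatment policy. When outcomes are measured sporadically, it is natural to pool the outcome regressions over time. Pooling is usually justified by a resemblance between time points, and existing theory gives pooled and unpooled doubly robust estimators the same guarantee. We show that pooling improves the rate of convergence without any such resemblance, and we determine by how much. Suppose that about $N$ of $n$ subjects are measured at each time, and that each regression is fitted in an arbitrary class of log-cardinality $D$. Separate fits leave a bias of order $\epsilon\sqrt{D/N}$, where $\epsilon$ is the error of the weights. We construct a sequentially doubly robust estimator for which, in root mean square over time, $N$ is replaced by $\sqrt{nN}$. It allows time-varying modified treatment policies and arbitrary dependence among a subject's outcomes. When subjects have a bounded expected number of measurements, we prove a lower bound that matches up to logarithmic factors. No estimator achieves this gain at a prespecified time, and no unpooled estimator achieves it on average. Efficient estimation and valid confidence intervals are therefore possible at almost all times in problems where the product rate condition fails.

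## 1 Introduction

The g-formula (Robins, 1986) identifies mean outcomes under time-varying interventions, including longitudinal modified treatment policies (LMTPs; Díaz et al., 2023). Investigators often want these means at every follow-up time. In electronic health records, outcomes such as weight or blood pressure are recorded only at occasional visits. Each point on the curve then rests on a small fraction of the sample.

Several methods respond by sharing information across time. McGrath et al. (2025) combine inverse probability weights with a parametric model for the curve. Susmann et al. (2025) avoid such a model by pooling the regressions inside a sequentially doubly robust (SDR) estimator, and Díaz (2026) applies their construction to informative missingness. The aim is to gain precision without paying in bias. However, the theorem of Susmann et al. gives the same limit as separate SDR estimators under the same product rate condition (Luedtke et al., 2017; Rotnitzky et al., 2017; Díaz et al., 2023). It leaves open what pooling can guarantee.

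For a single target, the limits of doubly robust estimation are well studied. The product of the two nuisance errors cannot be improved when only their sizes are known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024; Bonvini et al., 2024). Given a class for the outcome regression, balancing weights help when the estimated weights are poor (Athey et al., 2018; Gu et al., 2026). Gu (2026) and Hu and Simchi-Levi (2026) obtain sharp rates of this kind in the partially linear model. These methods meet a barrier at complexity $\sqrt n$, familiar from sparse regression (Cai and Guo, 2017). Multi-task methods gain from several outcomes by assuming shared structure, such as a common support (Lounici et al., 2011; Bellec and Romon, 2021).

We assume no relation among the outcome regressions at the $\tau$ follow-up times. Let each be approximated within $a$ by a class of log-cardinality $D$, and let the weights have error $\epsilon$. Consider known measurement probabilities, a bounded number of interventions, and a bounded expected number of measurements per subject. We prove that the minimax root mean squared error for the curve is, up to logarithms,

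$$
N^{-1/2}+\epsilon a+\rho\min(\epsilon,\rho),\qquad \rho^2=\frac{D}{\sqrt{nN}}. \tag{1}
$$

For $\epsilon\le a+\rho$, the result extends to estimated measurement probabilities and interventions at every time, provided the cumulative weights are bounded. The table compares three problems when $a=0$, ignoring logarithms.

| Problem | Error beyond $N^{-1/2}$, if $\epsilon\le\sqrt{D/n}$ | Condition for the rate $N^{-1/2}$, if $\epsilon=\sqrt{D/n}$ |
|---|---|---|
| One prespecified time, any estimator | $\epsilon\sqrt{D/N}$ | $D\lesssim\sqrt n$ |
| Whole curve, unpooled estimators | $\epsilon\sqrt{D/N}$ | $D\lesssim\sqrt n$ |
| Whole curve, any estimator | $\tau^{-1/4}\epsilon\sqrt{D/N}$ | $D\lesssim\tau^{1/4}\sqrt n$ |

The gain arises because all time points share the treatment weights. The bias at each time is an inner product of that time's regression error with a common weight error. It can be large at most times only if the regression errors are aligned with one another. Such alignment is visible in the pooled residuals and can be removed. As in compound decision theory (Robbins, 1951), solving unrelated problems together improves the average error. Here the improvement is in the second-order bias, and the curve is neither shrunk nor smoothed.

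Section 2 defines the problem. Section 3 constructs the estimator and gives its risk bound and confidence intervals. Section 4 establishes optimality, and Section 5 discusses limitations. All proofs are in the Supplemental Material.

## 2 Data, target parameter, and assumptions

We observe $n$ independent copies of

$$
X=(L_1,Z_1,R_1,R_1Y_1,\ldots,L_\tau,Z_\tau,R_\tau,R_\tau Y_\tau)\sim P.
$$

Here $L_t$ contains covariates, $Z_t$ is treatment, and $R_t$ indicates whether the ensuing outcome $Y_t$ is measured. Let $H_t$ contain everything preceding $Z_t$, and put $V_t=(Z_t,H_t)$. Loss to follow-up can be included as a component of $Z_t$ on which the policy acts. A censored record is then padded with zero outcomes and dummy measurement indicators. We take $n\ge4$ to be even.

### 2.1 Notation

We write $Pf=E[f(X)]$, and $P_n$ for the empirical measure of the sample or subsample in use. The corresponding $L_2$ norms are $\|\cdot\|$ and $\|\cdot\|_n$. The symbol $\mathbb E$ averages over the sample.

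For $v\in\mathbb R^\tau$, let $|v|_\tau^2=\tau^{-1}\sum_tv_t^2$, with inner product $\langle\cdot,\cdot\rangle_\tau$. The vector $v_{\ge t}$ is $v$ with its coordinates before $t$ set to zero. For a vector of functions $G=(G_t)$, let $\|G\|^2=P|G|_\tau^2$ and $\|G\|_n^2=P_n|G|_\tau^2$. Undefined coordinates are zero, and empty products equal one.

Throughout, $c\ge4$ is fixed. The constants $C$, $C_0$, $C_1$, and those implicit in $\lesssim$, depend only on $c$.

### 2.2 Counterfactual curves

An LMTP replaces $Z_s$ by $d_s(Z_s,H_s)$. For a function $f$ of $V_s$, write $f^d=f(d_s(Z_s,H_s),H_s)$. Define

$$
m_{t,t}=E[Y_t\mid R_t=1,V_t],\qquad m_{t,s}=E[m^d_{t,s+1}\mid V_s]\quad(s<t),\qquad \theta(t)=E[m^d_{t,1}].
$$

Under the causal conditions in Díaz et al. (2023) and Susmann et al. (2025), $\theta$ is the counterfactual curve. Effect curves are differences of two such curves. We measure error by

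$$
\mathcal R(\hat\theta)=\big(\mathbb E|\hat\theta-\theta|_\tau^2\big)^{1/2}.
$$

Let $g_t=P(R_t=1\mid V_t)$. Let $w_s(V_s)$ be the density ratio of the policy, so that $E[f^d\mid H_s]=E[w_sf\mid H_s]$, and put $W_{s:t}=\prod_{k=s}^tw_k$. Let $\mathcal S$ be the set of times at which the policy acts. At other times $f^d=f$ and $w_s=1$.

We need regressions for each stage in $\mathcal S^*=\mathcal S\cup\{*\}$. The stage $*$ corrects for sporadic measurement, and its regression is $m_{t,*}=m_{t,t}$.

### 2.3 Assumptions

We are given estimates $\hat w_s$ and $\hat g_t$, with $\hat w_s=1$ outside $\mathcal S$. They may come from any learner trained on separate data, and we treat them as fixed. We are also given a class $\mathcal F_{t,k}$ of candidates for each $m_{t,k}$, $k\in\mathcal S^*$.

**A1 (Boundedness).** $|Y_t|\le1$, and $0\le W_{s:t},\hat W_{s:t}\le c$ for all $s\le t$.

**A2 (Sporadic measurement).** For a known $\pi\ge1/\tau$, we have $\pi\le g_t,\hat g_t\le c\pi$ and $|\mathcal S|\le c/\pi$. We write $N=n\pi$.

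**A3 (Complexity).** The functions in $\mathcal F_{t,k}$ take values in $[-1,1]$, and $\log|\mathcal F_{t,k}|\le D$, where $\log(n\tau)\le D\le N$.

If $\pi\tau\le c$, A2 allows an intervention at every time. An infinite class can be replaced by a fine net in the supremum norm. For example, truncated linear functions of $q$ out of $p$ bounded covariates, with bounded coefficients, have $D\lesssim q\log(np)+\log\tau$. The relevant covariates may be entirely different at each time.

The classes may be misspecified. Their approximation errors are

$$
a_k^2=\frac1\tau\sum_t\min_{f\in\mathcal F_{t,k}}\|f-m_{t,k}\|^2,\qquad a=\max_{k\in\mathcal S^*}a_k.
$$

For the weights, put $\epsilon_s=\|\hat w_s-w_s\|$, $e_t=1-g_t/\hat g_t$, and

$$
\epsilon_*=\max_t\|e_t\|+\mathrm{QV}\{(\hat W_{1:t}e_t)_t\},\qquad \epsilon=\sum_{k\in\mathcal S^*}\epsilon_k.
$$

Here $\mathrm{QV}(h)^2$ is the maximum of $\sum_i\|h_{t_i}-h_{t_{i-1}}\|^2$ over increasing sequences of times.

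The QV term measures how erratically the error of the measurement model moves over time. Suppose that $\sum_{s\in\mathcal S}\epsilon_s\le c$, that $|e_t|\le\epsilon'$, and that the path $t\mapsto e_t$ changes value a bounded number of times on average. Then $\epsilon_*\lesssim\epsilon'$, because $\hat W_{1:t}$ is an $L_2$-bounded martingale plus a drift of total size at most $c\sum_s\epsilon_s$. If the measurement probabilities are known, then $\epsilon_*=0$.

## 3 Estimation beyond the product rate

We build the estimator in three steps. First we identify the norm of the regression errors that governs the bias of the curve. Next we construct regressions that converge quickly in this norm. Finally we insert them into the SDR estimator.

### 3.1 The standard sequentially doubly robust estimator

For candidate regressions $m'$ and $1\le s\le t+1$, write the doubly robust transformation as

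$$
\varphi_{t,s}(m')=\sum_{k\in\mathcal S,\ s\le k\le t}\hat W_{s:k-1}\big(m'^{\,d}_{t,k}-\hat w_km'_{t,k}\big)+\hat W_{s:t}\Big\{m'_{t,*}+\frac{R_t}{\hat g_t}(Y_t-m'_{t,*})\Big\}. \tag{2}
$$

Let $\varphi_t^\circ$ denote $\varphi_{t,1}$ evaluated at the true $m$, $w$ and $g$. Its variance $\varsigma_t^2$ is the nonparametric efficiency bound for $\theta(t)$ (Susmann et al., 2025).

Put $\Delta=m'-m$, let $V_0$ be trivial, and set $m_{t,0}=\theta(t)$. For $0\le s\le t$, the usual second-order expansion reads

$$
E[\varphi_{t,s+1}(m')\mid V_s]-m_{t,s}=E\Big[\sum_{k\in\mathcal S,\ s<k\le t}\hat W_{s+1:k-1}(w_k-\hat w_k)\Delta_{t,k}+\hat W_{s+1:t}\,e_t\Delta_{t,*}\ \Big|\ V_s\Big]. \tag{3}
$$

Separate least squares fits have stochastic error of order $\delta=\sqrt{D/N}$. Applying Cauchy–Schwarz to (3) at each time then gives the product $\epsilon\delta$.

This ignores that the multiplier of $\Delta_{t,k}$ in (3) does not depend on $t$. To use that fact, define the *Gram norm*

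$$
\|G\|_\times=\Big\{\frac1{\tau^2}\sum_{t,t'}(PG_tG_{t'})^2\Big\}^{1/4}.
$$

Lemma 1 shows that the bias of the curve is at most a constant times $\sum_k\epsilon_k\|\Delta_{\cdot,k}\|_\times$. If the coordinates of $G$ coincide, then $\|G\|_\times=\|G\|$. If they are orthogonal and have equal norms, then $\|G\|_\times=\tau^{-1/4}\|G\|$. We therefore seek regressions whose errors behave as though they were orthogonal.

### 3.2 Pooled regression with cross-time constraints

Consider pseudo-outcomes $T_t$ with $|T_t|\le C_0(1+R_t/\pi)$. Let the regressors be either $U_t=V_k$ for all $t\ge k$, or $U_t=V_t$ for all $t$. We estimate $\check m_t=E[T_t\mid U_t]$ using classes $\mathcal F_t$ that satisfy A3. Write $\partial\mathcal F_t=\mathcal F_t-\mathcal F_t$, and set

$$
\lambda=\Big(\frac Dn+\frac1N\Big)^{1/2},\qquad \ell=\Big(1+\frac{\log n}{\pi\tau}\Big)^{1/2},\qquad \bar\rho^{\,2}=\ell\delta\lambda.
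$$

The scale $\bar\rho$ is essentially the scale $\rho=\pi^{1/4}\delta$ of (1). Indeed, $\ell^2\le1+\log n$, and

$$
\bar\rho^{\,2}\le\ell(\rho^2+N^{-1/2})\ \text{ always},\qquad \bar\rho^{\,2}\le\sqrt2\,\ell\rho^2\ \text{ if }D\ge1/\pi. \tag{4}
$$

Let $\kappa$ be a sufficiently large constant depending only on $c$.

**Algorithm 1: Pooled regression.** Minimize $r$ over $r\ge0$, probability vectors $p_t$ on $\mathcal F_t$, and a slack array $A$ with one entry for each subject and time. With $M_t=\sum_fp_t(f)f$, the constraints are

$$
\big|P_n[f\,(T-M-A)_{\ge t}]\big|_\tau\le\kappa(\lambda\|f\|_n+\bar\rho^{\,2})\quad\text{for all }t\text{ and }f\in\partial\mathcal F_t, \tag{5}
$$

$$
\frac1\tau\sum_t\sum_fp_t(f)\Big\{\|T_t-f\|_n^2-\min_{f'\in\mathcal F_t}\|T_t-f'\|_n^2\Big\}\le r+\kappa\delta^2,\qquad\|A\|_n^2\le r. \tag{6}
$$

Return $\hat m=M$.

This is a convex program, and $A=T-M$ is feasible for large $r$. Constraint (6) keeps the fits close to least squares. Constraint (5) checks every possible error direction at time $t$ against the residuals at all times from $t$ onward. Earlier times are excluded because their outcomes may influence $U_t$. The slack absorbs misspecification.

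Residual correlation constraints also appear in the Dantzig selector (Candès and Tao, 2007) and in multicalibration (Hébert-Johnson et al., 2018). The essential feature of (5) is its tolerance $\lambda$, in which $D$ is divided by $n$ rather than $N$.

**Proposition 1 (Error of the pooled regression).** *Assume A2 and A3, and run Algorithm 1 on at least $n/(4c)$ of the subjects. Fix any $F\in\prod_t\mathcal F_t$. Put $\alpha=\|F-\check m\|$, $\sigma_t^2=\sum_f\hat p_t(f)\|f-F_t\|^2$ and $\sigma^2=\tau^{-1}\sum_t\sigma_t^2$. Then*

$$
\mathbb E\|\hat m-F\|^2\le\mathbb E\sigma^2\lesssim\alpha^2+\delta^2,\qquad\mathbb E\|\hat m-F\|_\times^2\lesssim\alpha^2+\bar\rho^{\,2}.
$$

The first bound is the ordinary regression rate, so the individual predictions need not improve. The gain is in the Gram norm.

### 3.3 The pooled sequentially doubly robust estimator

Let $\bar m$ be fixed pilot regressions with values in $[-1,1]$. If $|\mathcal S|\le c$, any pilot is allowed, such as a fit by the algorithm of Susmann et al. on separate data. Otherwise take $\bar m=0$.

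**Algorithm 2: Pooled SDR estimator.**

1. Split the subjects into two halves.
2. For each $k\in\mathcal S$, run Algorithm 1 on the first half with $T_t=\varphi_{t,k+1}(\bar m)$ and $U_t=V_k$, to obtain $\hat m_{\cdot,k}$.
3. Run it with $T_t=\varphi_{t,t+1}(\bar m)$ and $U_t=V_t$, to obtain $\hat m_{\cdot,*}$.
4. Evaluate $\hat\varphi_t=\varphi_{t,1}(\hat m)$ on the second half.
5. Repeat with the halves exchanged. Let $\hat\theta(t)$ and $\hat\varsigma_t^2$ be the empirical mean and variance of the $n$ values of $\hat\varphi_t$.

Let $b_k=\|\check m_{\cdot,k}-m_{\cdot,k}\|$ be the bias of the pseudo-outcomes at stage $k$, and let $b=\max_kb_k$.

**Theorem 1 (Risk of the pooled estimator).** *Assume A1–A3 and $\epsilon\le c$. Then $b\lesssim\epsilon$, and*

$$
\big(\mathbb E|\hat\theta-P_n\varphi^\circ|_\tau^2\big)^{1/2}\lesssim\sum_{k\in\mathcal S^*}\epsilon_k(a_k+b_k+\bar\rho)+\frac{\epsilon+a+\delta}{\sqrt N}. \tag{7}
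$$

*In particular,*

$$
\mathcal R(\hat\theta)\lesssim N^{-1/2}+\epsilon(a+\epsilon+\bar\rho). \tag{8}
$$

The constants do not depend on $\tau$, and the algorithm does not use $a$ or $\epsilon$.

The estimator is also sequentially doubly robust. Suppose that $|\mathcal S|\le c$, $N\to\infty$ and $\bar\rho\to0$. Suppose that at each stage either $\epsilon_k\to0$, or $a_k\to0$ and the pilot is consistent. Then (3) gives $b\to0$, and (7) gives consistency.

**Corollary 1 (Efficiency and confidence intervals).** *Consider a sequence of problems satisfying A1–A3, with $\varsigma_t^2\ge1/(c\pi)$ for all $t$. Suppose that*

$$
\epsilon+a+\delta\to0,\qquad\sqrt N\,\epsilon(a+b+\bar\rho)\to0.
$$

*Then $\mathcal R(\hat\theta)^2=\{1+o(1)\}(n\tau)^{-1}\sum_t\varsigma_t^2$. Moreover, there are nonrandom sets of $\{1-o(1)\}\tau$ times on which $\sqrt n\{\hat\theta(t)-\theta(t)\}/\hat\varsigma_t$ converges uniformly in distribution to a standard normal variable.*

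Wald intervals thus have asymptotically nominal coverage at almost all times, and hence on average over time.

## 4 Minimax optimality

In this section $\epsilon,a\in[0,1]$ are error budgets. Fix a policy, estimated weights and candidate classes. Let $\mathcal P(\epsilon,a)$ contain the laws that satisfy A1 and A2 with $g=\hat g$, $\sum_k\epsilon_k\le\epsilon$ and $\max_ka_k\le a$. A lower bound for this model also holds when $g$ is unknown.

Call an estimator *unpooled* if its estimate of $\theta(t)$ ignores the outcomes of subjects who were not measured at time $t$. It may use everyone's covariates, treatments and measurement indicators.

**Theorem 2 (Lower bounds).** *Let $\pi\le1/2$, $1\le\pi\tau\le c$ and $C_1\log n\le D\le N$, where $C_1$ is sufficiently large. Put $D_0=D/\log n$ and $\rho_0^2=D_0/\sqrt{nN}$. For every $\epsilon,a\in[0,1]$, there is a problem with one binary treatment and classes satisfying A3 for which the following hold.*

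*(a) Every estimator satisfies*

$$
\sup_{P\in\mathcal P(\epsilon,a)}\mathcal R(\hat\theta)\gtrsim N^{-1/2}+\epsilon a+\rho_0\min(\epsilon,\rho_0).
$$

*(b) Every unpooled estimator satisfies*

$$
\sup_{P\in\mathcal P(\epsilon,0)}\mathcal R(\hat\theta)\gtrsim\sqrt{D_0/N}\,\min\big(\epsilon,\sqrt{D_0/n}\big).
$$

*(c) For every estimator and every fixed $t$, the bound in (b) also holds for the worst-case root mean squared error of $\hat\theta(t)$.*

By (4), the upper bound (8) matches (a) up to logarithms whenever $\epsilon\le a+\rho$. For less accurate weights, we use balancing in the manner of Athey et al. (2018), Viviano and Bradic (2021) and Gu et al. (2026).

**Theorem 3 (Upper bound for all error budgets).** *Assume A3 and $|\mathcal S|\le c$. For every $\epsilon,a\in[0,1]$, some estimator satisfies*

$$
\sup_{P\in\mathcal P(\epsilon,a)}\mathcal R(\hat\theta)\lesssim\ell\,\{N^{-1/2}+\epsilon a+\rho\min(\epsilon,\rho)\}.
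$$

Theorems 2 and 3 establish (1) as the minimax rate, in the worst case over classes of the given complexity.

As an example, take $\tau=1/\pi=n^{1/3}$, $D=n^{0.55}$, $a=0$ and $\epsilon=\sqrt{D/n}$. Then $\sqrt N\epsilon\delta=n^{0.05}$, so the product rate condition fails. By Theorem 2, the worst-case error of every unpooled estimator exceeds $N^{-1/2}$ by a polynomial factor. Yet $\sqrt N\epsilon\rho=n^{-1/30}$, so the rate conditions of Corollary 1 hold.

## 5 Discussion

Pooling over time has a benefit that requires no smoothness in time of the curve or the outcome regressions. When the weights are accurate and subjects have a bounded expected number of measurements, it reduces the stochastic part of the doubly robust bias by a factor of order $\tau^{-1/4}$. If all the regressions were known to be identical, fitting them jointly would give the factor $\tau^{-1/2}$. Half of that exponent is therefore available with no resemblance between the regressions.

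The guarantee concerns average error. Theorem 2(c) shows that it cannot extend to a prespecified time, and hence to uniform confidence bands. The upper bounds hold for all $\pi\tau\ge1$, but we prove sharpness only for bounded $\pi\tau$. The lower bound treats the weights as a black box, so a correct model for them might permit further gains. Bounded cumulative weights are also restrictive when the policy acts at many times.

Our results are statistical, and we report no numerical experiments. Algorithm 1 has size polynomial in $n$, $\tau$ and the number of candidate functions, which is exponential in $D$. We do not claim that the algorithm of Susmann et al. attains the same rate. Enforcing (5) with practical learners remains an open problem.

## Supplemental Material

### S1 Analysis of the pooled regression

**Lemma 1 (Properties of the Gram norm).**

*(a) The Gram norm is a norm, $\|G\|_\times\le\|G\|$, and*

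$$
\Big\{\tau^{-2}\sum_{t,t'}(PG_tG'_{t'})^2\Big\}^{1/2}\le\|G\|_\times\|G'\|_\times.
$$

*The same holds for the empirical version $\|\cdot\|_{\times,n}$.*

*(b) If $\max_t\|h_t\|\le v$ and $\mathrm{QV}(h)\le v$, then $|(Ph_tG_t)_t|_\tau\lesssim v\|G\|_\times$.*

*Proof.* Consider the operator $x\mapsto\tau^{-1/2}\sum_tx_tG_t$ from Euclidean $\mathbb R^\tau$ to $L_2(P)$. Its Schatten 4-norm is $\|G\|_\times$, and its Hilbert–Schmidt norm is $\|G\|$. Monotonicity of Schatten norms and Hölder's inequality give (a).

For (b), first suppose that $h_t$ is constant on each of $q$ intervals $I$, with $\|h_t\|\le u$. Let $\Gamma_I=(PG_tG_{t'})_{t,t'\in I}$. Then

$$
\frac1\tau\sum_t(Ph_tG_t)^2\le\frac{u^2}\tau\sum_I\|\Gamma_I\|_{\mathrm{op}}\le\frac{u^2\sqrt q}\tau\Big(\sum_I\|\Gamma_I\|_{\mathrm F}^2\Big)^{1/2}\le u^2\sqrt q\,\|G\|_\times^2. \tag{9}
$$

For general $h$ and each $j\ge0$, partition time from left to right. Start a new interval whenever $h_t$ is more than $2^{-j}v$ in norm from its value at the start of the current interval. Since $\mathrm{QV}(h)\le v$, there are at most $4^j$ intervals. Let $h^{(j)}_t$ be the value at the start of the interval containing $t$.

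Then $h^{(0)}$ is constant and $h^{(j)}\to h$. The difference $h^{(j)}-h^{(j-1)}$ is constant on at most $2\cdot4^j$ intervals, and its coordinates have norm at most $3\cdot2^{-j}v$. By (9), it contributes at most $C2^{-j/2}v\|G\|_\times$. Summing over $j$ proves (b). ∎

We use the following consequence of Adamczak (2008, Theorem 4). Let $\xi_i$ be independent centered vectors in a Euclidean space. With probability at least $1-4e^{-u}$,

$$
\Big|\sum_i\xi_i\Big|\lesssim\mathbb E\Big|\sum_i\xi_i\Big|+\Big\{u\sup_{|v|\le1}\sum_i\mathbb E\langle v,\xi_i\rangle^2\Big\}^{1/2}+u\,\Big\|\max_i|\xi_i|\Big\|_{\psi_1}, \tag{10}
$$

where $\|\cdot\|_{\psi_1}$ is the subexponential Orlicz norm.

**Lemma 2 (Concentration).** *In the setting of Proposition 1, the following hold with probability at least $1-C/n$, for all $t,t'$, all $f\in\partial\mathcal F_t$ and all $f'\in\mathcal F_{t'}\cup\partial\mathcal F_{t'}$:*

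$$
|(P_n-P)ff'|\lesssim\sqrt{D/n}\,\|f\|+D/n, \tag{11}
$$

$$
|(P_n-P)fT_t|\lesssim\delta\|f\|+\delta^2, \tag{12}
$$

$$
\big|P_n[f\,(T-\check m)_{\ge t}]\big|_\tau\lesssim\lambda\|f\|+\bar\rho^{\,2}. \tag{13}
$$

*Proof.* We apply each inequality with $u=7D$. There are at most $C\tau^2e^{4D}$ choices of indices and functions, and $D\ge\log(n\tau)$. A union bound therefore gives the stated probability.

Bernstein's inequality gives (11). It also gives (12), because $|fT_t|\lesssim1/\pi$ and $P(fT_t)^2\lesssim\|f\|^2/\pi$.

For (13), let $\xi=f\,(T-\check m)_{\ge t}$. This vector is centered, since $f$ is a function of $U_s$ for every $s\ge t$. Its coordinates satisfy $|\xi_s|\lesssim|f|(1+R_s/\pi)$. For $t\le s<s'$, iterated conditioning gives

$$
E[R_s\mid V_t]\le c\pi,\qquad E[R_sR_{s'}\mid V_t]\le c^2\pi^2.
$$

Hence $P\xi_s^2\lesssim\|f\|^2/\pi$ and $|P\xi_s\xi_{s'}|\lesssim\|f\|^2$, whatever the dependence among the outcomes. It follows that

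$$
P|\xi|_\tau^2\lesssim\frac{\|f\|^2}\pi,\qquad\sup_{|v|_\tau\le1}P\langle v,\xi\rangle_\tau^2\lesssim\|f\|^2\Big(\frac1{\pi\tau}+1\Big)\lesssim\|f\|^2.
$$

Let $\nu=\sum_sR_s$. Then $|\xi|_\tau^2\lesssim1+\nu/(\pi^2\tau)$, and iterated conditioning gives $Ee^\nu\le e^{2c\pi\tau}$. The largest $\nu$ in the sample thus exceeds $2c\pi\tau+\log n+y$ with probability at most $e^{-y}$. So the Orlicz norm in (10) is at most $C\ell/\sqrt\pi$, and (10) yields

$$
|P_n\xi|_\tau\lesssim\|f\|\big(N^{-1/2}+\sqrt{D/n}\big)+\frac{\ell D}{n\sqrt\pi}.
$$

The last term equals $\ell\delta\sqrt{D/n}$, which is at most $\bar\rho^{\,2}$. ∎

*Proof of Proposition 1.* Work on the event of Lemma 2. Taking $f'=f$ in (11) gives

$$
\|f\|\le2\|f\|_n+C\sqrt{D/n},\qquad\|f\|_n\le2\|f\|+C\sqrt{D/n}. \tag{14}
$$

We also use $D/n\le\lambda^2\le\sqrt2\,\lambda\delta\le\sqrt2\,\bar\rho^{\,2}$.

*Step 1: a feasible point.* Put $\alpha_t=\|F_t-\check m_t\|$. For $f\in\mathcal F_t$,

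$$
P(f-F_t)(2T_t-F_t-f)=\alpha_t^2-\|f-\check m_t\|^2\le2\alpha_t^2-\tfrac12\|f-F_t\|^2.
$$

By (11), (12) and Young's inequality,

$$
\|T_t-F_t\|_n^2-\|T_t-f\|_n^2\le2\alpha_t^2-\tfrac14\|f-F_t\|^2+C\delta^2. \tag{15}
$$

Take $p_t$ to be the point mass at $F_t$, and set $A^\circ=\check m-F$ and $r^\circ=2\alpha^2+\|A^\circ\|_n^2$. For large $\kappa$, this choice satisfies (5) by (13) and (14), and it satisfies (6) by (15). Thus $\hat r\le r^\circ$. In particular, $\|\hat A-A^\circ\|_n\le2\sqrt{r^\circ}$.

*Step 2: the ordinary error.* Average (15) over $\hat p_t$ and over $t$, and use (6). This gives

$$
\sigma^2\lesssim r^\circ+\delta^2. \tag{16}
$$

For $G=\hat m-F$, Jensen's inequality gives $\|G\|\le\sigma$.

*Step 3: the Gram norm.* Observe that

$$
(T-\check m)-(T-\hat m-\hat A)=G+\hat A-A^\circ.
$$

Apply (13) and (5) to $f-F_t\in\partial\mathcal F_t$, use (14), and average over $\hat p_t$. We obtain

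$$
\big|P_n[G_t\,(G+\hat A-A^\circ)_{\ge t}]\big|_\tau\lesssim\lambda\sigma_t+\bar\rho^{\,2}.
$$

Squaring and averaging over $t$ gives

$$
\Big[\tau^{-2}\sum_{t\le t'}\big\{P_nG_t(G+\hat A-A^\circ)_{t'}\big\}^2\Big]^{1/2}\lesssim\lambda\sigma+\bar\rho^{\,2}.
$$

The matrix $(P_nG_tG_{t'})$ is symmetric, so its upper triangle carries at least half of its squared Frobenius norm. By the triangle inequality and Lemma 1(a), the left side is therefore at least

$$
2^{-1/2}\|G\|_{\times,n}^2-2\sqrt{r^\circ}\,\|G\|_{\times,n}.
$$

Hence $\|G\|_{\times,n}^2\lesssim r^\circ+\lambda\sigma+\bar\rho^{\,2}$.

Averaging (11) over $\hat p_t$ and $\hat p_{t'}$ gives $|(P_n-P)G_tG_{t'}|\lesssim\lambda\sigma_t+\bar\rho^{\,2}$. The same bound therefore holds for $\|G\|_\times^2$. Finally, (16) gives $\lambda\sigma\lesssim\lambda\sqrt{r^\circ}+\lambda\delta\lesssim r^\circ+\bar\rho^{\,2}$.

Now take expectations, using $\mathbb Er^\circ=3\alpha^2$. Outside the event of Lemma 2, both $\sigma^2$ and $\|G\|_\times^2$ are at most 4. That event's complement thus contributes at most $C/n\lesssim\min(\delta^2,\bar\rho^{\,2})$. ∎

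### S2 Proofs of Theorem 1 and Corollary 1

*Step 1: the expansion.* We verify (3). For $s<t$, insert into (2) the terms with $k\notin\mathcal S$, which vanish, and rearrange:

$$
\varphi_{t,s+1}(m)=m^d_{t,s+1}+\sum_{k=s+1}^{t-1}\hat W_{s+1:k}(m^d_{t,k+1}-m_{t,k})+\hat W_{s+1:t}\frac{R_t}{\hat g_t}(Y_t-m_{t,t}).
$$

Its conditional mean given $V_s$ is $m_{t,s}$. For $s=t$ this conclusion follows directly from (2). Next,

$$
\varphi_{t,s+1}(m')-\varphi_{t,s+1}(m)=\sum_k\hat W_{s+1:k-1}(\Delta^d_{t,k}-\hat w_k\Delta_{t,k})+\hat W_{s+1:t}(1-R_t/\hat g_t)\Delta_{t,*}.
$$

Conditioning the $k$th term on $H_k$, and the last term on $V_t$, proves (3).

Taking $m'=\bar m$ and applying Jensen's inequality gives $b_k\le2c\epsilon$. The restriction on the pilot ensures that all pseudo-outcomes in Algorithm 2 satisfy $|T_t|\le C_0(1+R_t/\pi)$.

*Step 2: bias.* From now on $\Delta=\hat m-m$. Apply Proposition 1 with $F$ the best approximation to $m_{\cdot,k}$, so that $\alpha\le a_k+b_k$. With Lemma 1(a), this gives

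$$
\mathbb E\|\Delta_{\cdot,k}\|^2\lesssim(a_k+b_k+\delta)^2,\qquad\mathbb E\|\Delta_{\cdot,k}\|_\times^2\lesssim(a_k+b_k+\bar\rho)^2. \tag{17}
$$

Use (3) with $s=0$, and apply Lemma 1(b) to each stage with $v=c\epsilon_k$. For $k\in\mathcal S$ the multiplier is constant in $t$, and for $k=*$ it is $\hat W_{1:t}e_t$. Minkowski's inequality gives

$$
\big(\mathbb E|P\hat\varphi-\theta|_\tau^2\big)^{1/2}\lesssim\sum_{k\in\mathcal S^*}\epsilon_k(a_k+b_k+\bar\rho). \tag{18}
$$

*Step 3: variance.* Telescoping and A1 give $\|\hat W_{1:k}-W_{1:k}\|\le c^2\epsilon$. With sums over $k\in\mathcal S$, $k\le t$, write $\hat\varphi_t-\varphi_t^\circ=\Phi_1+\Phi_2+\Phi_3$, where

$$
\begin{aligned}
\Phi_1&=\sum_k\Big[\hat W_{1:k-1}(\Delta^d_{t,k}-w_k\Delta_{t,k})+(\hat W_{1:k-1}-W_{1:k-1})(m^d_{t,k}-w_km_{t,k})\Big],\\
\Phi_2&=\sum_k\hat W_{1:k-1}(w_k-\hat w_k)\hat m_{t,k},\\
\Phi_3&=\hat W_{1:t}\Big(1-\frac{R_t}{\hat g_t}\Big)\Delta_{t,*}+(\hat W_{1:t}-W_{1:t})m_{t,t}+(\hat W_{1:t}-W_{1:t}-\hat W_{1:t}e_t)\frac{R_t}{g_t}(Y_t-m_{t,t}).
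\end{aligned}
$$

The summands of $\Phi_1$ are martingale differences, so $\|\Phi_1\|^2\lesssim\sum_k(\|\Delta_{t,k}\|^2+\epsilon^2)$. Also $\|\Phi_2\|\le c\epsilon$. Conditioning on $V_t$ gives $\|\Phi_3\|^2\lesssim(\|\Delta_{t,*}\|^2+\epsilon^2)/\pi$. Since $|\mathcal S|\le c/\pi$, (17) yields

$$
\mathbb E\|\hat\varphi-\varphi^\circ\|^2\lesssim(\epsilon+a+\delta)^2/\pi. \tag{19}
$$

On the evaluation half,

$$
P_n(\hat\varphi-\varphi^\circ)=(P\hat\varphi-\theta)+(P_n-P)(\hat\varphi-\varphi^\circ).
$$

Conditional on the training half, the last term has mean square at most $2\|\hat\varphi-\varphi^\circ\|^2/n$. Combining (18) and (19), and averaging over the two halves, proves (7).

The summands over $k$ in $\varphi_t^\circ$ are bounded martingale differences. Hence $\varsigma_t^2\lesssim|\mathcal S|+1/\pi\lesssim1/\pi$, and $\mathbb E|P_n\varphi^\circ-\theta|_\tau^2\lesssim1/N$. Since $\epsilon+a+\delta$ is bounded, (8) follows. ∎

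*Proof of Corollary 1.* The condition $\delta\to0$ implies $N\to\infty$. By (7), $\mathbb E|\hat\theta-P_n\varphi^\circ|_\tau^2=o(1/N)$. On the other hand,

$$
\mathbb E|P_n\varphi^\circ-\theta|_\tau^2=(n\tau)^{-1}\sum_t\varsigma_t^2\asymp1/N.
$$

This proves the first claim.

Apply Markov's inequality over $t$ to (7) and (19). There are sets of $\{1-o(1)\}\tau$ times on which both

$$
N\,\mathbb E\{\hat\theta(t)-P_n\varphi_t^\circ\}^2\quad\text{and}\quad\pi\,\mathbb E\|\hat\varphi_t-\varphi_t^\circ\|^2
$$

tend to zero uniformly. Since $|\varphi_t^\circ|\lesssim1/\pi$ and $\varsigma_t^2\asymp1/\pi$, the Berry–Esseen error for $P_n\varphi_t^\circ$ is $O(N^{-1/2})$. The same bounds and Chebyshev's inequality show that the empirical variance of $\varphi_t^\circ$ is $\varsigma_t^2\{1+O_P(N^{-1/2})\}$. Its square root differs from $\hat\varsigma_t$ by at most $\|\hat\varphi_t-\varphi_t^\circ\|_n=o_P(\varsigma_t)$. Slutsky's lemma completes the proof. ∎

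### S3 Proof of Theorem 2

We use the testing arguments of Le Cam and Assouad (Tsybakov, 2009, Chapter 2). As in lower bounds for sparse regression (Cai and Guo, 2017), the confounders are hidden among many covariates. In addition, each outcome depends on its own random fraction, about $\tau^{-1/2}$, of the confounders.

*Step 1: the model.* Let $L_1$ be uniform on $[0,1]$ and $Z=Z_1\in\{0,1\}$, with no later covariates or treatments. The policy sets $Z=1$, and $\hat w_1=2Z$. Let $g_t=\hat g_t=\pi$ and $Y_t\in\{-1,1\}$. Put

$$
Q_t=\prod_{s<t}(1-R_s),\qquad q_t=EQ_t=(1-\pi)^{t-1}\ge e^{-2c}.
$$

Functions $u(L_1)$ and $f_t(L_1)$, with $|u|\le1/2$ and $|f_t|\le1$, specify a law through

$$
P(Z=1\mid L_1)=(1+u)/2,\qquad m_{t,*}=ZQ_tf_t.
$$

Under this law, $m_{t,1}=Zq_tf_t$, $\theta(t)=q_tEf_t$ and $w_1\le4$. Also $\epsilon_1^2=E[2u^2/(1+u)]\le4\|u\|^2$.

Let $P_0$ be the law with $u=f_t=0$. Only a subject's first measurement is informative, and the likelihood ratio with respect to $P_0$ is

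$$
\Lambda=\{1+(2Z-1)u\}\Big\{1+Z\sum_tQ_tR_tY_tf_t\Big\}.
$$

For two such laws, with $\psi_t=(1+u)f_t$,

$$
P_0\Lambda\Lambda'=1+E[uu']+\frac\pi2\sum_tq_tE[\psi_t\psi'_t]. \tag{20}
$$

*Step 2: a mixture close to $P_0$.* Choose integers $J,B\ge1$ and numbers $\mu,\gamma\ge0$ satisfying

$$
\mu\le\tfrac12,\qquad\gamma B\le\tfrac12,\qquad n\gamma^2\le J,\qquad N\mu^2\le J,\qquad\tau N\mu^2\le JB^2. \tag{21}
$$

Let $p=100JB$. Partition $[0,1]$ so that $L_1$ determines a pair $(I,\xi)$ that is uniform on $\{1,\ldots,J\}\times\{-1,1\}^{B\times p}$.

The parameter $\omega$ consists of independent uniform indices $l_{jb}\in\{1,\ldots,p\}$ and $\beta_{tj}\in\{1,\ldots,B\}$, for $j\le J$, $b\le B$ and $t\le\tau$. Define $P_\omega$ by

$$
\zeta_b=\xi_{b,l_{Ib}},\qquad u=\gamma\sum_{b=1}^B\zeta_b,\qquad f_t=\mu(\zeta_{\beta_{tI}}-\gamma).
$$

For every $\omega$ we have $\epsilon_1\le2\gamma\sqrt B$ and $\theta(t)=-q_t\mu\gamma$. Each $f_t$ ranges over at most $(Bp)^J$ functions. Writing $\beta=\beta_{tI}$,

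$$
\psi_t=\mu\Big(\zeta_\beta+\gamma\zeta_\beta\sum_{b\ne\beta}\zeta_b-\gamma^2\sum_b\zeta_b\Big).
$$

For independent $\omega$ and $\omega'$, let

$$
K_j=\{b:l_{jb}=l'_{jb}\},\qquad S_j=\#\{t:\beta_{tj}=\beta'_{tj}\in K_j\}.
$$

Distinct products of coordinates of $\xi$ are orthogonal. Therefore

$$
E[uu'\mid I=j]=\gamma^2|K_j|,\qquad E[\psi_t\psi'_t\mid I=j]\le\mu^2\big(\mathbf 1\{\beta_{tj}=\beta'_{tj}\in K_j\}+2\gamma^2|K_j|\big).
$$

Since $\sum_t\pi q_t\le1$, (20) gives

$$
0\le P_0\Lambda_\omega\Lambda_{\omega'}\le1+\frac1J\sum_j\Big(2\gamma^2|K_j|+\frac{\pi\mu^2}2S_j\Big). \tag{22}
$$

Given the sets $K_j$, the counts $S_j$ are independent $\mathrm{Binomial}(\tau,|K_j|/B^2)$ variables. Put $z=N\mu^2/J\le1$. Since $e^{z/2}-1\le z$, (21) gives

$$
E[e^{zS_j/2}\mid K_j]\le\exp(\tau z|K_j|/B^2)\le e^{|K_j|}.
$$

Let $\bar P$ be the average of $P_\omega^n$ over $\omega$. The sum $\sum_j|K_j|$ is $\mathrm{Binomial}(JB,1/p)$, so

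$$
1+\chi^2(\bar P,P_0^n)=E(P_0\Lambda_\omega\Lambda_{\omega'})^n\le Ee^{3\sum_j|K_j|}\le e^{20JB/p}<\frac54. \tag{23}
$$

The total variation distance between $\bar P$ and $P_0^n$ is thus at most $1/4$. The curve is zero under $P_0$ and equals $(-q_t\mu\gamma)_t$ under every $P_\omega$. By Le Cam's argument, every estimator has $\mathcal R\gtrsim\mu\gamma$ under one of these laws.

*Step 3: part (a).* We use three families.

(i) Take

$$
B=\lceil\sqrt\tau\rceil,\quad J=\Big\lfloor\frac D{C_1\log n}\Big\rfloor,\quad\mu=\frac12\sqrt{\frac JN},\quad\gamma=\min\Big(\frac\epsilon{2\sqrt B},\ \frac14\sqrt{\frac J{cn}}\Big).
$$

Conditions (21) hold because $J\le N$ and $\tau\le B^2\le4\tau\le4c/\pi$. Also $\epsilon_1\le\epsilon$. Since $B\asymp\pi^{-1/2}$, we have $\mu\gamma\asymp\rho_0\min(\epsilon,\rho_0)$. Finally, $\tau\le cn$ gives $Bp\le400cn^2$, so $(Bp)^J\le e^{D/2}$ for large $C_1$.

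(ii) Take $B=1$, $J=n\tau$, $\mu=a/2$ and $\gamma=\epsilon/2$. Then (21) holds, $\epsilon_1\le\epsilon$ and $\mu\gamma=a\epsilon/4$. Every regression is within $a$ of the zero function.

(iii) Take $u=0$ and $f_t=\pm N^{-1/2}/4$, with arbitrary signs. Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $1/10$. Assouad's lemma gives $\mathcal R\gtrsim N^{-1/2}$.

Let $\mathcal G$ contain zero, the possible functions $f_t$ in (i) and (iii), and those in Step 4 below. Then $|\mathcal G|\le2e^{D/2}+3\le e^D$. Set

$$
\mathcal F_{t,1}=\{Zq_tf:f\in\mathcal G\},\qquad\mathcal F_{t,*}=\{ZQ_tf:f\in\mathcal G\}.
$$

With these classes, $P_0$ and all three families lie in $\mathcal P(\epsilon,a)$. This proves (a).

*Step 4: parts (b) and (c).* Keep $J$ and $\mu$ from (i), but take $B=1$ and $\gamma=\frac12\min(\epsilon,\sqrt{J/n})$. All the $f_t$ equal one function $f$, which has at most $e^{D/2}$ possible values. These laws lie in $\mathcal P(\epsilon,0)$, and the first four conditions in (21) hold.

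The data available to an unpooled estimator of $\theta(t)$ have likelihood ratio

$$
\{1+(2Z-1)u\}\Big\{1+ZR_tf\sum_sQ_sR_sY_s\Big\}.
$$

When $R_t=1$, exactly one term of the sum is nonzero. So (20) holds with its last term replaced by $\frac\pi2E[\psi\psi']$, where $\psi=(1+u)f$. Consequently (22) holds with $|K_j|$ in place of $S_j$, and (23) follows from $n\gamma^2\le J$ and $N\mu^2\le J$.

Put prior mass one half on $P_0$ and one half on the mixture. The Bayes squared error for $\theta(t)$ is then at least a constant times $\mu^2\gamma^2$. This prior does not depend on $t$, so averaging over $t$ proves (b).

For (c), keep $f_t=f$ at the chosen time and set $f_s=0$ at all other times. The sum in (20) has a single term, and the same calculation applies to the full data. ∎

### S4 Proof of Theorem 3

If $\epsilon\le\rho$, use Algorithm 2. By (4),

$$
\epsilon\bar\rho\le\ell^{1/2}(\epsilon\rho+\epsilon^2+N^{-1/2}),
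$$

so (8) gives the result. Assume from now on that $\epsilon>\rho$. We may also assume $n\ge4c$, since otherwise the zero estimator satisfies the bound.

*Step 1: regressions.* Divide the first half of the sample into $|\mathcal S|$ nearly equal parts. Work backward through $k\in\mathcal S$, running Algorithm 1 on a new part at each stage. Use $T_t=\hat m^d_{t,k'}$ if the next intervention time $k'$ exists and satisfies $k'\le t$. Otherwise use $T_t=R_tY_t/g_t$.

Then $\|\check m_{\cdot,k}-m_{\cdot,k}\|\le\sqrt c\,\|\hat m_{\cdot,k'}-m_{\cdot,k'}\|$, and this error is zero at the last stage. Let $F_{\cdot,k}$ be the best approximation to $m_{\cdot,k}$, and let $\sigma_{(k)}$ be the corresponding quantity $\sigma$ in Proposition 1. Backward induction gives $\mathbb E\sigma_{(k)}^2\lesssim(a+\delta)^2$.

*Step 2: weights.* On the second half, work forward through $\mathcal S$. Let $\tilde w_k$ be the Euclidean projection of the vector of values of $\hat w_k$ onto the convex set of $v\in[0,c]^{n/2}$ satisfying

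$$
\big|P_n\tilde W_{1:k-1}(f^d-vf)\big|\le\kappa(\lambda\|f\|_n+\bar\rho^{\,2})\quad\text{for all }t\ge k\text{ and }f\in\partial\mathcal F_{t,k}. \tag{24}
$$

Here $\tilde W$ is the cumulative product of the new weights, which is at most $c^c$. If the set is empty, retain $\hat w_k$. In either case $\tilde w_k$ depends only on the values of $V_k$ in the second half.

Condition on all the histories $H_k$ in this half. At $v=w_k$, the summands in (24) are independent, centered and bounded, with variances at most $CE[f^2\mid H_k]$. Bernstein's inequality bounds their average by

$$
C\sqrt{D/n}\,\{P_nE[f^2\mid H_k]\}^{1/2}+CD/n.
$$

A second application gives $P_nE[f^2\mid H_k]\le2\|f\|^2+CD/n$. Combine these with (14) and a union bound. With probability at least $1-C/n$, (14) holds and every $w_k$ satisfies (24). On this event, the projection property gives $\|\tilde w_k-w_k\|_n\le\|\hat w_k-w_k\|_n$.

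*Step 3: the estimator.* On the second half, define

$$
\tilde\theta(t)=P_n\Big[\sum_{k\in\mathcal S,\ k\le t}\tilde W_{1:k-1}(\hat m^d_{t,k}-\tilde w_k\hat m_{t,k})+\tilde W_{1:t}R_tY_t/g_t\Big].
$$

Let $k_1<\cdots<k_q$ be the intervention times up to $t$, and interpret $m^d_{t,k_{q+1}}$ as $R_tY_t/g_t$. With $m$ in place of $\hat m$, the display becomes

$$
P_nm^d_{t,k_1}+\sum_{j=1}^qP_n\tilde W_{1:k_j}(m^d_{t,k_{j+1}}-m_{t,k_j}).
$$

The first average has mean $\theta(t)$. Given the sample values of $V_{k_j}$, the $j$th remaining average has independent centered summands. All these summands have variance $O(1/\pi)$. This expression therefore has root mean squared error $O(N^{-1/2})$.

It remains to bound $P_n\tilde W_{1:k-1}(\Delta^d-\tilde w_k\Delta)$ for $\Delta=\hat m_{\cdot,k}-m_{\cdot,k}$. Split $\Delta$ into $\hat m_{\cdot,k}-F_{\cdot,k}$ and $G=F_{\cdot,k}-m_{\cdot,k}$, and work on the event of Step 2.

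For the first part, average (24) over $\hat p_t$ and use (14). Its contribution has $|\cdot|_\tau$ norm at most $C(\lambda\sigma_{(k)}+\bar\rho^{\,2})$. The second part contributes

$$
P_n\tilde W_{1:k-1}(G^d-w_kG)+P_n\tilde W_{1:k-1}(w_k-\tilde w_k)G.
$$

The first of these averages has conditionally independent, centered and bounded summands, so its mean square is $O(1/n)$. The second has norm at most $C\|\hat w_k-w_k\|_n\|G\|_n$, whose mean square is at most $C(\epsilon^2a^2+1/n)$.

The whole remainder is bounded by a constant, so the exceptional event adds $O(1/n)$ to its mean square. Altogether,

$$
\mathcal R(\tilde\theta)\lesssim N^{-1/2}+\epsilon a+\lambda a+\bar\rho^{\,2}.
$$

Since $\sqrt{D/n}\le\rho<\epsilon$, we have $\lambda a\le\epsilon a+N^{-1/2}$. An application of (4) completes the proof. ∎

## References

Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electronic Journal of Probability* 13, 1000–1034.

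Athey, S., Imbens, G. W., and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society, Series B* 80, 597–623.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bellec, P. C., and Romon, G. (2021). Chi-square and normal inference in high-dimensional multi-task regression. arXiv:2107.07828.

Bonvini, M., Kennedy, E. H., Dukes, O., and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Cai, T. T., and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45, 615–646.

Candès, E., and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics* 35, 2313–2351.

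Díaz, I. (2026). Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234.

Díaz, I., Williams, N., Hoffman, K. L., and Schenck, E. J. (2023). Nonparametric causal effects based on longitudinal modified treatment policies. *Journal of the American Statistical Association* 118, 846–857.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *International Conference on Machine Learning*.

Hu, H., and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

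Jin, J., and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Lounici, K., Pontil, M., van de Geer, S., and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics* 39, 2164–2204.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J., and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

McGrath, S., Kawahara, T., Petimar, J., Rifas-Shiman, S. L., Díaz, I., Block, J. P., and Young, J. G. (2025). Time-smoothed inverse probability weighted estimation of effects of generalized time-varying treatment strategies on repeated outcomes truncated by death. arXiv:2509.13971.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*.

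Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7, 1393–1512.

Rotnitzky, A., Robins, J., and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

Susmann, H. P., Williams, N. T., Liu, R., Young, J. G., and Díaz, I. (2025). Computationally and statistically efficient estimation of time-smoothed counterfactual curves. arXiv:2509.26554.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Viviano, D., and Bradic, J. (2021). Dynamic covariate balancing: estimating treatment effects over time. arXiv:2103.01280.
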